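\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\dmax}[1][\mathbf{D}]{\|#1\|_{\infty}}
\newcommand{\reach}[1]{\xrightarrow{\;#1\;}}

\begin{document}

\title{Lookahead in sequential scheduling games: a short upper bound and, under arbitrary tie-breaking, an exponential lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lookahead in sequential scheduling games}
\institute{}
\maketitle

\begin{abstract}
Chen and Xu studied sequential scheduling games in which each of $n$ players foresees only the next $k$ players. Their main theorem states that the sequential price of anarchy (SPoA) is $O(2^k\min\{mk,n\})$ on $m$ unrelated machines and $O(k^2)$ on two.

We prove the first bound by one short induction, in the stronger form $\mathrm{SPoA}\le 2^k\min\{m,n\}$, however ties are broken. The second bound is false when the SPoA ranges over all subgame-perfect equilibria: we give two-machine games with $\mathrm{SPoA}\ge 2^{\lfloor (k-2)/13\rfloor}$ for $k\ge15$. Under this definition, therefore, $\mathrm{SPoA}=2^{\Theta(k)}$ for every fixed $m\ge 2$. The counterexample uses zero processing times and history-dependent tie-breaking, and it leaves open the case of games without ties.
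\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{sequential scheduling game}, $n$ jobs choose among $m$ unrelated machines one after another, and each pays the final load of the machine it chose. The \emph{sequential price of anarchy} (SPoA) of \citet{Leme2012} measures how far the makespan of the worst subgame-perfect equilibrium (SPE) can be from the optimum. \citet{ChenXu2020} asked how this ratio depends on the foresight of the players.

\paragraph{Limited lookahead and the price of anarchy.}
A player with \emph{$k$-lookahead} runs backward induction on itself and the next $k$ players only. The main theorem of \citet[Theorem~2]{ChenXu2020} has two parts: $\mathrm{SPoA}=O(2^k\min\{mk,n\})$ on $m$ machines, and $\mathrm{SPoA}=O(k^2)$ on two machines. Its proof first reduces the problem to perfectly rational players. It then imports three theorems about such players, from \citet{Leme2012} and \citet{Bilo2015} for $m$ machines and from \citet{Chen2020} for two.

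\paragraph{Our contributions.}
We give a simpler proof of the first part. We do not prove the second part, because it fails for the worst SPE. None of our proofs uses an outside result. Table~\ref{tab:results} compares the bounds.
\begin{enumerate}
\item For $1$-lookahead, Section~\ref{sec:one} shows that $\mathrm{SPoA}\le\min\{m,n\}$. \citet[Theorem~1]{ChenXu2020} proved this for $m=2$ by cutting the play into segments. We use a one-step inequality that holds for every $m$.
\item For $k$-lookahead, Section~\ref{sec:k} shows that $\mathrm{SPoA}\le 2^k\min\{m,n\}$, however ties are broken. One lemma about a single move replaces both the reduction and the two imported theorems for $m$ machines.
\item Section~\ref{sec:two} gives, for each $\ell\ge1$, a two-machine game with $13\ell+3$ jobs, optimal makespan $1$, and an SPE of makespan at least $2^\ell$. Under arbitrary tie-breaking this refutes the $O(k^2)$ bound, and also the linear bound from which it was derived.
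\end{enumerate}
The games in Section~\ref{sec:two} have zero processing times, and a player's choice between two equally good machines may depend on the earlier moves. Chen and Xu define the SPoA by the worst SPE and put no restriction on ties in their theorem. The $\Omega(n)$ lower bound that they quote is proved with the same two features \citep[Definition~1 and Theorem~2]{Giessler2016}. For games without ties, or for a prescribed rule such as ``prefer machine 1'', we neither prove nor refute the $O(k^2)$ bound.

\begin{table}[tb]
\centering
\caption{Bounds on the SPoA. The lower bound $2^{\Omega(k)}$ assumes arbitrary tie-breaking.}
\label{tab:results}
\begin{tabular}{l|c|c}
\hline
 & stated by Chen and Xu & proved here\\
\hline
$1$-lookahead, $2$ machines & $2$ & $2$\\
$1$-lookahead, $m$ machines & $O(m)$ & $\le\min\{m,n\}$\\
$k$-lookahead, $m$ machines & $O(2^k\min\{mk,n\})$ & $\le 2^k\min\{m,n\}$\\
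$k$-lookahead, $2$ machines & $O(k^2)$ & between $2^{\Omega(k)}$ and $2^{k+1}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Further related work.}
For perfectly rational players, \citet{Leme2012} proved $\mathrm{SPoA}=O(m2^n)$ by an induction over games with an initial load, comparing each job's choice with its fastest machine. Our upper bound rests on that idea, and on Chen and Xu's idea of adding up the increases of the makespan move by move. \citet{Bilo2015} sharpened the bound for rational players to $2^n$, and gave a lower bound of $2^{\Omega(\sqrt n)}$ with a growing number of machines. For two machines, \citet{Hassin2015} conjectured that the SPoA is $3$. \citet{Giessler2016} disproved this with a linear lower bound, and their construction is the starting point of ours. Lookahead in other games is studied by \citet{Mirrokni2012} and \citet{Groenland2018}.

\section{Preliminaries}\label{sec:prelim}

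\paragraph{The game.}
Job $j\in\{1,\dots,n\}$ needs time $p_{i,j}\ge0$ on machine $i\in\{1,\dots,m\}$. The jobs choose machines in the order $1,\dots,n$, each seeing the earlier choices. The \emph{load} of a machine is the total processing time of its jobs, a job pays the final load of its machine, and the \emph{makespan} is the largest load. We also consider games that start from an initial load vector $\mathbf D=(D_1,\dots,D_m)$. An SPE is a profile of pure strategies in which every move is optimal for the mover after every history. Its restriction to a subgame is again an SPE.

\paragraph{Players with $k$-lookahead.}
Let $\mathbf D(j)$ be the load vector after the first $j$ moves, with $\mathbf D(0)=\mathbf 0$. A \emph{$k$-lookahead play} is one in which each job $j$ makes the first move of some SPE of the game played by jobs $j,\dots,\min\{j+k,n\}$ from the initial load $\mathbf D(j-1)$. If $k\ge n-1$, the path of any SPE of the whole game is such a play.

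\paragraph{Inefficiency of equilibria.}
Let $OPT$ be the least makespan of any schedule. The SPoA is the supremum of $\dmax[\mathbf D(n)]/OPT$ over all games with $OPT>0$ and all their $k$-lookahead plays. Write $p_j=\min_i p_{i,j}$. Every schedule has total load at least $\sum_j p_j$ and makespan at least $\max_j p_j$, so
\begin{equation}\label{eq:opt}
\sum_{j=1}^n p_j\le \min\{m,n\}\cdot OPT .
\end{equation}

\section{Players with 1-lookahead}\label{sec:one}

This section is independent of the later ones. We track the makespan that would result if the next job moved greedily.

\begin{lemma}\label{lem:one}
Every $1$-lookahead play has makespan at most $\sum_j p_j$.
\end{lemma}
\begin{proof}
Let $G_j$ be the least makespan obtainable by adding job $j$ to $\mathbf D(j-1)$. Then $G_1=p_1$, and $G_n$ is the final makespan because job $n$ moves greedily. So it suffices to show that $G_{j+1}\le G_j+p_{j+1}$ for $j<n$. This is clear whenever $\dmax[\mathbf D(j)]\le G_j$.

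Let machine $g$ minimize $D_i(j-1)+p_{i,j}$. In the two-job SPE computed by job $j$, consider the branch where $j$ takes $g$. There the makespan is $G_j$ after the first move, and at most $G_j+p_{j+1}$ after the greedy reply of job $j+1$.

If $j$ really takes $g$, then $\dmax[\mathbf D(j)]=G_j$. If the reply avoids $g$, then $j$ can secure a cost of at most $G_j$, so $\dmax[\mathbf D(j)]\le G_j$. In the remaining case the reply is $g$ and job $j$ goes elsewhere. Since $j$ can secure a cost of at most $G_j+p_{j+1}$, no load in $\mathbf D(j)$ exceeds this value. Job $j+1$ fitted on $g$ within this value together with $j$, so it also fits without $j$. Hence $G_{j+1}\le G_j+p_{j+1}$.
\qed
\end{proof}

\begin{theorem}\label{thm:one}
For players with $1$-lookahead on $m$ unrelated machines, $\mathrm{SPoA}\le\min\{m,n\}$. On two machines, $\mathrm{SPoA}=2$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:one} and \eqref{eq:opt}. For the lower bound we use Chen and Xu's example, two jobs with processing times $(1+\epsilon,1)$ and $(2,1+\epsilon)$ for small $\epsilon>0$. The first takes machine 2 and the second takes machine 1. The makespan is $2$, while $OPT=1+\epsilon$.
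\qed
\end{proof}

\section{Players with $k$-lookahead}\label{sec:k}

We bound the effect of one move. The same bound then applies to the moves that a player imagines and to the moves that are really made. For $a\le b$, put
\[
r(a,b)=p_a+\sum_{t=a+1}^{b}2^{\,t-a-1}p_t .
\]

\begin{lemma}\label{lem:move}
In any SPE of the game played by jobs $a,\dots,b$ from any initial load $\mathbf D\ge\mathbf 0$, the move of job $a$ raises the makespan by at most $r(a,b)$.
\end{lemma}
\begin{proof}
We use induction on $b-a$. Follow the SPE in the branch where job $a$ takes its fastest machine. This move raises the makespan by at most $p_a$. Each later job $j$, if there is any, moves first in a subgame, so by induction it raises the makespan by at most $r(j,b)$. In this branch job $a$ therefore pays at most
\[
\dmax+p_a+\sum_{j=a+1}^{b}r(j,b)=\dmax+r(a,b).
\]
The equality holds because, for $t>a$, the coefficient of $p_t$ on the left is $1+\sum_{j=a+1}^{t-1}2^{t-j-1}=2^{t-a-1}$. Job $a$ pays no more on the machine that it does choose. So just after its move that machine has load at most $\dmax+r(a,b)$, and the other loads are unchanged.
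\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For players with $k$-lookahead on $m$ unrelated machines, $\mathrm{SPoA}\le 2^k\min\{m,n\}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:move} to each move of the play:
\[
\dmax[\mathbf D(n)]\le\sum_{j=1}^n r\bigl(j,\min\{j+k,n\}\bigr)
\le\Bigl(1+\sum_{d=1}^{k}2^{d-1}\Bigr)\sum_{t=1}^n p_t=2^k\sum_{t=1}^n p_t .
\]
The theorem now follows from \eqref{eq:opt}.
\qed
\end{proof}

\section{Two machines with arbitrary tie-breaking}\label{sec:two}

This section shows that the exponential dependence on $k$ cannot be removed, even on two machines. We build the game from its last job to its first. A job accepts a high cost on one machine if it is threatened with the same cost on the other. If the other machine then ends $u$ higher still, the threat to the preceding job has grown by $u$. \citet{Giessler2016} repeat such a step with $u=1$. We arrange for $u$ to be proportional to the threat already reached.

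\paragraph{Additional notation.}
A job is written as the pair of its processing times. For a job sequence $J$, we write $\mathbf D\reach{J}\mathbf L$ if some SPE of $J$ from the initial load $\mathbf D$ ends with the load vector $\mathbf L$. The \emph{threat} on machine $i$ is
\[
W_i(J,\mathbf D)=\max\{L_i:\mathbf D\reach{J}\mathbf L\}\ \ge\ D_i .
\]
Adding a constant to both initial loads adds it to every cost and leaves the equilibria unchanged. We use such \emph{shifts} freely, and so allow negative initial loads.

Let $J'$ be $J$ with one job put in front, and let $\mathbf D^i$ be the load obtained from $\mathbf D$ when this job takes machine $i$. Any SPEs of the two subgames, together with a best reply of the new job, form an SPE of $J'$. This gives two rules.
\begin{description}
\item[(R1)] If $\mathbf D^i\reach{J}\mathbf L$ and $L_i\le W_{3-i}(J,\mathbf D^{3-i})$, then $\mathbf D\reach{J'}\mathbf L$. In this case we say that the job \emph{may take} machine $i$.
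\item[(R2)] $W_1(J',\mathbf D)\ge\min\{W_1(J,\mathbf D^1),\,W_1(J,\mathbf D^2)\}$.
\end{description}

A job is \emph{free} if it is $(x,0)$ or $(0,x)$ for a positive integer $x$. A sequence is \emph{$q$-complete} if it consists of free jobs followed by the job $(1,1)$, and for each of the two forms $(x,0)$ and $(0,x)$, the last $q$ jobs of that form have $x=2^{q-1},\dots,2,1$ in this order. This property is preserved by exchanging the machines and by putting free jobs in front.

The first lemma says that such a sequence can close an initial gap between the machines, but can also leave half of it open.

\begin{lemma}\label{lem:gap}
If $J$ is $q$-complete, then
\begin{enumerate}
\item[(i)] $(0,g)\reach{J}(g,g)$ for every integer $g$ with $1\le g\le 2^q$;
\item[(ii)] $(0,g)\reach{J}(g/2,g)$ for $g=2,4,8,\dots,2^q$;
\item[(iii)] $(0,0)\reach{J}(0,1)$.
\end{enumerate}
The same statements hold with the machines exchanged.
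\end{lemma}
\begin{proof}
Say that a sequence $S$ \emph{closes gaps up to $G$} if $(0,g)\reach{S}(g,g)$ for all integers $1\le g\le G$. For such $S$ and $g$, every outcome $(0,g)\reach{S}(w,g)$ with $w\le g$ \emph{persists} when a free job is put in front of $S$. To see this, let the new job take the machine where it needs no time, so that it pays at most $g$. A job $(0,x)$ would pay at least $g$ on machine 2. For a job $(x,0)$ we need $W_1(S,(x,g))\ge g$. This is trivial if $x\ge g$, and otherwise it holds because $S$ closes the gap $g-x$. So (R1) applies. In particular, the longer sequence still closes gaps up to $G$.

Now build $J$ from the back. The job $(1,1)$ alone closes gaps up to $1$. Consider one of the last $q$ jobs of the form $(x,0)$, say $(G,0)$, and assume inductively that the part $S$ of $J$ after it closes gaps up to $G$. For integers $G<g\le 2G$, a shift gives $(G,g)\reach{S}(g,g)$. From $(0,g)$ the job may thus take machine 1 and pay $g$, as it would pay at least $g$ on machine 2. So the sequence starting at this job closes gaps up to $2G$.

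The processing times of $S$ on machine 1 add up to $G$. From $(0,2G)$, all jobs of $S$ may therefore take machine 1: each pays $G$, against at least $2G$ on machine 2. Thus $(0,2G)\reach{S}(G,2G)$. Since $W_1(S,(G,2G))\ge 2G$, the job $(G,0)$ may take machine 2 and keep this outcome. Persistence carries all these outcomes over to $J$, which proves (i) and (ii).

For (iii), let every free job take the machine where it needs no time, and let the last job take machine 2. A job $(0,x)$ pays $0$. Every other job pays $1$, and would pay at least $1$ on machine 1.
\qed
\end{proof}

Let $h\in\{1,2,4,\dots\}$ and $u=\lceil h/2\rceil$. We say that $J$ has \emph{height $h$} if
\begin{description}
\item[(H1)] $(0,-h)\reach{J}(h,0)$, and
\item[(H2)] $W_1(J,(0,z))\ge h$ for every multiple $z$ of $u$ with $-h\le z<h$.
\end{description}
The second lemma doubles the height with the following block of at most eleven free jobs:
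\[
B_h:\qquad (2h,0),\ \underbrace{(u,0),\dots,(u,0)}_{h/u\text{ jobs}},\ \underbrace{(0,u),\dots,(0,u)}_{8\text{ jobs}} .
\]

\begin{lemma}\label{lem:double}
If $J$ is $q$-complete and has height $h$, where $4h\le 2^q$, then $B_h$ followed by $J$ has height $2h$.
\end{lemma}
\begin{proof}
We put the jobs of $B_h$ in front of $J$ one at a time. Every sequence obtained is $q$-complete, so Lemma~\ref{lem:gap} applies to it. Throughout, $z$ is a multiple of $u$. Put $s=h$ if $h\ge2$, and $s=0$ if $h=1$. By Lemma~\ref{lem:gap}(ii) or (iii), each of these sequences has the outcome $(h-u,h)$ from $(0,s)$.

\paragraph{Step 1: the jobs $(0,u)$.}
Let $J_c$ be $J$ with $c$ of these jobs in front. We show by induction on $c$ that
\begin{align}
&(0,-h-cu)\reach{J_c}(h,0), \label{eq:a}\\
&W_1(J_c,(0,z))\ge h &&\text{for } -h-cu\le z\le h, \label{eq:b}\\
&(0,z)\reach{J_c}(h-u,h) &&\text{for } s-cu\le z\le s. \label{eq:c}
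\end{align}
For every $c$, Lemma~\ref{lem:gap} gives the case $z=h$ of \eqref{eq:b} and the case $z=s$ of \eqref{eq:c}. For $c=0$, the rest is (H1) and (H2). Let $c\ge1$. From $(0,z)$, the new job leads to $(0,z)$ if it takes machine 1, and to $(0,z+u)$ if it takes machine 2.

For \eqref{eq:a}, the job may take machine 2: by induction it pays $0$ there, and it would pay at least $0$ on machine 1. This also gives \eqref{eq:b} for $z=-h-cu$, and (R2) gives \eqref{eq:b} for $-h-cu<z<h$. For \eqref{eq:c} with $z<s$, the job may again take machine 2. By induction the outcome is $(h-u,h)$, so it pays $h$. The threat $W_1(J_{c-1},(0,z))$ is at least $h$ by \eqref{eq:b}, because $z\ge s-cu\ge-h-(c-1)u$.

\paragraph{Step 2: the jobs $(u,0)$.}
For $t=0,u,\dots,h$, let $K_t$ be $J_8$ with $t/u$ of these jobs in front. We show by induction on $t$ that
\begin{equation}\label{eq:d}
(0,z)\reach{K_t}(h-u+t,\ h+t)\qquad\text{for } -3h+t\le z\le h-u+t .
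\end{equation}
For $t=0$ this follows from \eqref{eq:c}, since $s-8u\le-3h$ and $s\ge h-u$. For $t\ge u$, let the new job take machine 1. The load becomes $(u,z)$, which is a shift of $(0,z-u)$. By induction, the outcome $(h-u+t,h+t)$ is available, and in it the job pays $h-u+t$. The threat $W_2(K_{t-u},(0,z))$ is at least $h-u+t$: this is trivial for $z=h-u+t$, and holds by induction for smaller $z$. So (R1) gives \eqref{eq:d}.

\paragraph{Step 3: the job $(2h,0)$.}
Let $-2h\le z<2h$. By \eqref{eq:d} with $t=h$, we have $W_2(K_h,(0,z))\ge 2h$. If the job takes machine 1, the load becomes $(2h,z)$, with a gap between $1$ and $4h$. After exchanging the machines and shifting, Lemma~\ref{lem:gap}(i) and (ii) give
\[
(2h,z)\reach{K_h}(2h,2h)\qquad\text{and}\qquad(2h,-2h)\reach{K_h}(2h,0).
\]
The job pays $2h$ in both outcomes, so (R1) applies to both. The first gives (H2) for height $2h$, and the second gives (H1).
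\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every integer $\ell\ge1$, there is a game with $13\ell+3$ jobs and nonnegative processing times on two unrelated machines that has $OPT=1$ and an SPE of makespan at least $2^\ell$. Hence, for players with $k$-lookahead on two machines under arbitrary tie-breaking, $\mathrm{SPoA}\ge2^{\lfloor(k-2)/13\rfloor}$ for all $k\ge15$.
\end{theorem}
\begin{proof}
The sequence
\[
T:\qquad (2^\ell,0),\,(0,2^\ell),\ \dots,\ (2,0),\,(0,2),\ (1,0),\,(0,1),\ (1,1)
\]
has $2\ell+3$ jobs and is $(\ell+1)$-complete. Let $J$ be $T$ with one more job $(0,1)$ in front. By Lemma~\ref{lem:gap}(iii) with the machines exchanged, both $T$ and $J$ have the outcome $(1,0)$ from $(0,0)$. From $(0,-1)$, the first job of $J$ may thus take machine 2 and pay $0$, so $(0,-1)\reach{J}(1,0)$. Therefore $J$ has height $1$.

By Lemma~\ref{lem:double}, the sequence $B_{2^{\ell-1}},\dots,B_2,B_1,J$ has height $2^\ell$. The block $B_1$ has ten jobs and every other block has eleven, so there are $(11\ell-1)+(2\ell+4)=13\ell+3$ jobs. By (H2) with $z=0$, some SPE starting from empty machines has makespan at least $2^\ell$. All jobs except $(1,1)$ are free, so $OPT=1$. If $k\ge13\ell+2$, every job sees all its successors, and the path of this SPE is a $k$-lookahead play.
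\qed
\end{proof}

The lower bound extends to every $m>2$: add machines on which each job needs more time than the sum of all the processing times above.

\begin{remark}
Chen and Xu derive their $O(k^2)$ bound from an inequality that they quote from \citet{Chen2020}. It says that a set $K$ of rational players on two machines raises the makespan by at most $(|K|-1)\sum_{j\in K}p_j$. This is the step that fails under arbitrary tie-breaking. For $\ell=7$, our game has $94$ jobs and $\sum_j p_j=1$, yet it has an SPE of makespan at least $128$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A bound on the effect of a single move gives $\mathrm{SPoA}\le2^k\min\{m,n\}$ for players with $k$-lookahead. Under arbitrary tie-breaking, and for every fixed $m\ge2$, this is optimal up to the constant in the exponent. Chen and Xu's conclusion that more foresight can produce worse schedules thus holds in a stronger form, since the worst-case loss is exponential already on two machines. We leave open the right base of the exponential, and whether a polynomial bound holds on two machines for games without ties.

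\begin{thebibliography}{8}

\bibitem[Bil\`o et~al.(2015)]{Bilo2015}
Bil\`o, V., Flammini, M., Monaco, G., and Moscardelli, L. (2015).
Some anomalies of farsighted strategic behavior.
\emph{Theory of Computing Systems}, 56(1):156--180.

\bibitem[Chen et~al.(2020)]{Chen2020}
Chen, C., Giessler, P., Mamageishvili, A., Mihal\'ak, M., and Penna, P. (2020).
Sequential solutions in machine scheduling games.
In \emph{Web and Internet Economics (WINE)}. Later version of arXiv:1611.04159.

\bibitem[Chen and Xu(2020)]{ChenXu2020}
Chen, C. and Xu, Y. (2020).
The curse of rationality in sequential scheduling games.
In \emph{Web and Internet Economics (WINE)}. arXiv:2009.03634.

\bibitem[Giessler et~al.(2016)]{Giessler2016}
Giessler, P., Mamageishvili, A., Mihal\'ak, M., and Penna, P. (2016).
Sequential solutions in machine scheduling games.
Early version of arXiv:1611.04159.

\bibitem[Groenland and Sch\"afer(2018)]{Groenland2018}
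Groenland, C. and Sch\"afer, G. (2018).
The curse of ties in congestion games with limited lookahead.
In \emph{Autonomous Agents and Multiagent Systems (AAMAS)}.

\bibitem[Hassin and Yovel(2015)]{Hassin2015}
Hassin, R. and Yovel, U. (2015).
Sequential scheduling on identical machines.
\emph{Operations Research Letters}, 43(5):530--533.

\bibitem[Mirrokni et~al.(2012)]{Mirrokni2012}
Mirrokni, V., Thain, N., and Vetta, A. (2012).
A theoretical examination of practical game playing: Lookahead search.
In \emph{Symposium on Algorithmic Game Theory (SAGT)}.

\bibitem[Paes Leme et~al.(2012)]{Leme2012}
Paes Leme, R., Syrgkanis, V., and Tardos, \'E. (2012).
The curse of simultaneity.
In \emph{Innovations in Theoretical Computer Science (ITCS)}, pages 60--67.

\end{thebibliography}

\end{document}
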